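# THE NUMBER OF INNER LOOPS NEEDED BY DETERMINISTIC ALGORITHMS FOR BILEVEL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Anh's extragradient algorithm solves a strongly monotone Lipschitz variational inequality over the solution set of a monotone one. At every step it calls an inner loop that projects onto this set. We count the inner loops needed by any deterministic method in $\mathbb R^d$ that must stop within distance $\varepsilon$ of a solution lying in the unit ball. The upper-level mapping is known and has condition number at most $\kappa$. The lower-level mapping may be evaluated exactly, any finite number of times. If the inner loops are exact, $d$ of them suffice for every $\varepsilon$, and $d$ are necessary when $d\ge3$, $\kappa>1$ and $\varepsilon$ is small. For $d\ge5$, $\kappa\ge2$ and $\varepsilon\le c/\kappa$, with $c$ an absolute constant, the worst-case number has order $\min\{d,\kappa\log(1/\varepsilon)\}$ for exact loops. In the same range it has order $\min\{d,\kappa\}\log(1/\varepsilon)$ for loops with positive tolerances, however small.

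## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of $\mathcal H=\mathbb R^d$, let $B$ be the closed unit ball, and let $F,G:\mathcal H\to\mathcal H$. Write $S=\mathrm{Sol}(G,C)$ for the solution set of the variational inequality $VI(G,C)$:
$$\text{find } y^*\in C\text{ with }\langle G(y^*),y-y^*\rangle\ge0\quad\forall y\in C.$$
The *bilevel variational inequality* $(BVI)$ asks for the solution $x^*$ of $VI(F,S)$. For gradients of convex functions this is bilevel minimization. For $F(x)=x-u$ it is the computation of the projection $Pr_S(u)$.

Anh [1], extending [2], reduces the general problem to this last case. After an extragradient step from $x^k$ to $z^k$, Algorithm 2.2 of [1] starts an inner iteration, taken from [17], at the anchor $u=z^k-\lambda F(z^k)$. This *inner loop* has to deliver a point $h$ with
$$\|h-Pr_S(u)\|\le\bar\epsilon,\tag{1.1}$$
where $\bar\epsilon>0$ is a prescribed tolerance. With suitable parameters, the estimates in [1] give accuracy $\varepsilon$ after $O(\kappa^2\log(1/\varepsilon))$ inner loops, where $\kappa$ is the condition number of $F$. An inner loop involves a limit, while every other step is finite. We therefore ask how many inner loops are needed when all finite work is free.

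Single-loop methods converge, and have rates in terms of gap functions (see [5, 15]), but their bounds on the distance to $x^*$ use an error bound for $G$. Zhang, Chen, Xu and Zhang [18] showed that zero-respecting methods with a fixed number of steps cannot approximate the bilevel optimal value in high dimension. Neumann [13] showed that projections onto fixed point sets cannot be computed from evaluations of finite precision.

When the projection is available, Peaceman–Rachford splitting contracts by the factor
$$\rho=\rho(\kappa):=\sqrt{(\kappa-1)/(\kappa+1)}$$
per projection (Giselsson [6]). Lower bounds for related operator, proximal and projection oracles are given in [12, 14, 16, 19, 20]. The chain constructions of this literature suggest the order $\kappa\log(1/\varepsilon)$ when the dimension grows with the number of calls. They do not answer our question, for two reasons. Our method also sees $S$ through arbitrarily many exact values of $G$, and the dimension stays fixed as $\varepsilon\to0$.

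We work under the following assumptions:

- $(A_1)$ $G$ is monotone and $1$-Lipschitz on $C$.
- $(A_2)$ $F$ is $\beta$-strongly monotone and $L$-Lipschitz on $\mathcal H$, and $\kappa=L/\beta$.
- $(A_3)$ $S\neq\emptyset$ and $\|x^*\|\le1$.

Up to scaling these are the assumptions of [1], except that $F$ is given on the whole space. For deterministic methods we prove the following.

1. If $d\ge2$ and $B\subset C$, a method without inner loops cannot improve on the trivial error bound $1$. In particular, no stopping rule based on values of $G$ guarantees (1.1) for small $\bar\epsilon$.
2. With $\bar\epsilon=0$, a new algorithm reaches every accuracy with at most $d$ inner loops. If $d\ge3$ and $B\subset C$, this number is optimal for *every* affine $F$ whose linear part is not a multiple of the identity.
3. For $d\ge5$, $\kappa\ge2$ and $\varepsilon\le c/\kappa$, the worst-case number of inner loops has order
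$$\min\{d,\ \kappa\log(1/\varepsilon)\}\ \text{ if }\bar\epsilon=0,\qquad \min\{d,\kappa\}\,\log(1/\varepsilon)\ \text{ if }\bar\epsilon>0.$$

Section 2 gives the model and the algorithm. Section 3 contains the upper bounds and Section 4 the lower bounds.

## 2. PRELIMINARIES

We take (1.1) as the specification of an inner loop. How it is achieved plays no role.

**Definition 2.1.** A *method* knows $F$ and $C$ and may perform any calculation with them. Depending deterministically on the answers received so far, it takes one of three actions:

- (i) it evaluates $G$ exactly at a point;
- (ii) it runs an inner loop, that is, it chooses $u$ and $\bar\epsilon$ and receives some $h$ satisfying (1.1);
- (iii) it stops and outputs a point.

An *$N$-loop method* stops after finitely many actions, at most $N$ of them inner loops, for every $G$ satisfying $(A_1)$ and $(A_3)$ and all valid answers. Its *error* is the supremum of the distance from its output to $x^*$. Let $\mathcal E_N(F,C)$ be the infimum of the errors of $N$-loop methods when $\bar\epsilon=0$ is allowed. Let $\mathcal E_N^+(F,C)$ be the infimum when all tolerances must be positive.

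Clearly $\mathcal E_N\le\mathcal E_N^+\le1$. No bound is placed on the number of evaluations of $G$.

We use the following standard facts (see [3]), where $K$ is nonempty, closed and convex.

- $(P_1)$ $p=Pr_K(u)$ if and only if $p\in K$ and $\langle u-p,z-p\rangle\le0$ for all $z\in K$.
- $(P_2)$ $\|Pr_K(u)-z\|^2\le\|u-z\|^2-\mathrm{dist}^2(u,K)$ for all $z\in K$.
- $(P_3)$ $Pr_K$ and $2Pr_K-I$ are nonexpansive.
- $(P_4)$ $x\in S$ if and only if $x=Pr_C(x-G(x))$.
- $(P_5)$ $S=\{x\in C:\langle G(y),y-x\rangle\ge0\ \ \forall y\in C\}$.

For $\lambda=\beta/L^2$, the mapping $x\mapsto Pr_S(x-\lambda F(x))$ is a contraction with factor $\sqrt{1-\kappa^{-2}}$ and fixed point $x^*$. Hence
$$\|x-x^*\|\le2\kappa^2\,\|x-Pr_S(x-\lambda F(x))\|\quad\forall x\in\mathcal H.\tag{2.1}$$

**Algorithm 2.2.** *Initialization.* Given $\varepsilon>0$, put $\lambda=\beta/L^2$ and $\delta=\varepsilon/(2\kappa^2)$. Fix a dense sequence $\{c^i\}$ in $C$ and write
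$$O_m=\{x\in C:\langle G(c^i),c^i-x\rangle\ge0,\ i\le m\}.$$
Compute $h^1=Pr_S(0)$ and set $k=1$.

*Step 1.* If $k<d$, let $A=\mathrm{aff}\{h^1,\dots,h^k\}$ and let $\{a^m\}$ be dense in $A$. If $k=d$, let $A=\mathcal H$, and let $\{a^m\}$ contain a dense subset of $\mathcal H$ and a dense subset of $\mathrm{aff}\{h^1,\dots,h^d\}$.

*Step 2.* For $m=1,2,\dots$, let $I_m$ be the convex hull of $h^1,\dots,h^k$ and of those points among $a^1,\dots,a^m$ that pass the test $(P_4)$. Let $x^m$ solve $VI(F,I_m)$ and put $u^m=x^m-\lambda F(x^m)$. Go to Step 3 as soon as
$$\mathrm{dist}^2(u^m,I_m)-\mathrm{dist}^2(u^m,O_m\cap A)\le\delta^2.$$

*Step 3.* If $k=d$, output $x^m$. Otherwise compute $h=Pr_S(u^m)$. If $h\in A$, output $x^m$. If not, set $h^{k+1}=h$, replace $k$ by $k+1$ and return to Step 1.

**Remark 2.3.** Solving the problem on the hull of the points found so far is the idea of simplicial decomposition [10]. Finding an affine hull by oracle calls is classical (see [7]). Here the test $(P_4)$ explores the whole section $S\cap A$ without an inner loop. The algorithm relies on exact arithmetic, and we claim no efficiency for Step 2.

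## 3. CONVERGENCE RESULTS

Assumptions $(A_1)$–$(A_3)$ hold throughout this section.

**Lemma 3.1.** *Step 2 ends after finitely many evaluations of $G$, and then $\|x^m-Pr_{S\cap A}(u^m)\|\le\delta$.*

*Proof.* The points $h^1,\dots,h^k$ lie in $S$ and are affinely independent. If $k<d$, the convex set $S\cap A$ therefore has interior points relative to $A$. If $k=d$, then either $S$ has interior points, or $S$ lies in the hyperplane $\mathrm{aff}\{h^1,\dots,h^d\}$ and has interior points relative to it. In every case $\bigcup_mI_m$ is dense in $S\cap A$.

By $(P_5)$ and the continuity of $G$, the sets $O_m\cap A$ decrease to $S\cap A$. So $\mathrm{dist}(\cdot,I_m)$ and $\mathrm{dist}(\cdot,O_m\cap A)$ both converge to $\mathrm{dist}(\cdot,S\cap A)$, uniformly on bounded sets. Since $h^1\in I_m$, we have $\beta\|x^m-h^1\|\le\|F(h^1)\|$. Thus $\{u^m\}$ is bounded and Step 2 ends.

Finally, $x^m=Pr_{I_m}(u^m)$ and $I_m\subset S\cap A\subset O_m\cap A$. The estimate follows from $(P_2)$ with $K=S\cap A$ and $z=x^m$. $\square$

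**Theorem 3.2.** *Algorithm 2.2 outputs a point within $\varepsilon$ of $x^*$ after at most $\min\{d,\dim S+2\}$ exact inner loops. In particular, $\mathcal E_d(F,C)=0$.*

*Proof.* At termination $Pr_S(u^m)\in A$, so $Pr_S(u^m)=Pr_{S\cap A}(u^m)$. Lemma 3.1 and (2.1) give $\|x^m-x^*\|\le\varepsilon$. The number of inner loops is $k+1$ if the final $k$ is less than $d$, and is $d$ otherwise. Moreover $k\le\dim S+1$. $\square$

The next bounds come from Peaceman–Rachford splitting [6] and the method of centers of gravity (see [12]).

**Proposition 3.3.** *For $N\ge1$,*
$$\mathcal E_N^+(F,C)\le\min\{\sqrt2\,\rho^N,\ 30\kappa^2(1-1/e)^{N/d}\}.$$

*Proof.* Let $x^0=0$. Run an inner loop at $u^k=x^k-F(x^k)/L$, with answer $h^k$, and define $x^{k+1}$ by $x^{k+1}+F(x^{k+1})/L=2h^k-u^k$. Put $a_k=x^k-x^*$ and $b_k=(F(x^k)-F(x^*))/L$. By $(P_3)$,
$$\|a_{k+1}+b_{k+1}\|\le\|a_k-b_k\|+2\bar\epsilon.$$
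From $\|b_k\|\le\|a_k\|$ and $\langle a_k,b_k\rangle\ge\|a_k\|^2/\kappa$ we obtain
$$\|a_k-b_k\|\le\rho\|a_k+b_k\|,\quad\|a_0-b_0\|^2\le2(1-1/\kappa),\quad(1+1/\kappa)\|a_N\|\le\|a_N+b_N\|.$$
Hence $\|a_N\|\le\sqrt2\rho^N+2N\bar\epsilon$, which proves the first bound.

For the second, put $\eta=3(1-1/e)^{N/d}$. We may assume $\eta\le1$. Let $K_0=2B$ and let $x^k$ be the centroid of $K_{k-1}$. Run an inner loop at $x^k-\lambda F(x^k)$, where $\lambda=\beta/L^2$, and put $r^k=x^k-h^k$. If $\|r^k\|<4\eta$, output $x^k$. For $\bar\epsilon\le\eta$, its error is at most $10\kappa^2\eta$ by (2.1). Otherwise put
$$K_k=\{y\in K_{k-1}:\langle r^k,y-x^k\rangle\le0\}.$$
The mapping in (2.1) is nonexpansive and $\|x^k-x^*\|\le3$. So, for $\bar\epsilon$ small in terms of $\eta$,
$$\langle r^k,x^k-x^*\rangle\ge\tfrac12(\|r^k\|-\bar\epsilon)^2-3\bar\epsilon\ge\eta\|r^k\|,$$
and $x^*+\eta B\subset K_k$. A cut through the centroid of a convex body retains at most the fraction $1-1/e$ of its volume [8]. Thus $N$ cuts would give $\eta^d\le2^d(1-1/e)^N$, which is false. $\square$

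**Proposition 3.4.** *If $d=1$, then $\mathcal E_0^+(F,C)=0$. If $d=2$, then $\mathcal E_1^+(F,C)=0$.*

*Proof.* Let $d=1$ and $y\in C$. If $y\notin S$, then $G(y)\ne0$ and $G(y)(y-x^*)\ge0$. If $y\in S$, then $F(y)(y-x^*)\ge\beta|y-x^*|^2$. So bisection applies.

Let $d=2$. Fix $R\ge1$, depending only on $F$, such that for each line $\ell$ meeting $2B$, the solution $u$ of $VI(F,\ell)$ and the point $Pr_S(u)$ lie in $RB$. Fix $\tau\in(0,1)$ and run two searches in parallel.

The first is Step 2 with $A=\mathcal H$, a dense sequence $\{a^m\}$ and no points $h^i$, begun once some $a^m$ passes the test. As in Lemma 3.1, it ends if $S$ has interior points, and whenever it ends it gives an $\varepsilon$-solution.

The second waits until $O_m\cap RB$ lies within $\tau$ of a line $\ell$. This happens if $S$ has no interior points. It then outputs the answer of one inner loop, with tolerance $\tau$, at the solution $u$ of $VI(F,\ell)$. Its error tends to $0$ with $\tau$, uniformly in $G$. Otherwise there would be a sequence of counterexamples with $\tau\to0$, along which $\ell\to\ell_\infty$, $u\to u_\infty$ and $S\cap RB\to K\subset\ell_\infty$ in the Hausdorff metric. The outputs then tend to $Pr_K(u_\infty)$, and the solutions tend to the solution of $VI(F,K)$. These points coincide, because $K$ is a segment of $\ell_\infty$ and $u_\infty$ solves $VI(F,\ell_\infty)$. $\square$

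## 4. LOWER BOUNDS

In this section $d\ge2$ and $B\subset C$. We first show that finitely many values of $G$ leave the solution set free to shrink and to move slightly. Resisting oracles built from nested maxima go back to [12], and their smoothing by infimal convolution is used in [9].

**Lemma 4.1.** *Put $S_0=B$ and $r_0=1$. In round $m=1,2,\dots$ of a game, a player presents a point $q_m$ and a nonempty compact convex set $S_m$ with*
$$\{q_i:i<m,\ g_i=0\}\subset S_m\subset B\cap(S_{m-1}+r_{m-1}B),\tag{4.1}$$
*and a referee replies with $g_m\in\mathcal H$ and $r_m>0$. The referee can reply so that $g_m=0$ exactly when $q_m\in S_m$, and so that the following hold.*

*(a) After round $m$, some $G$ satisfying $(A_1)$ has $\mathrm{Sol}(G,C)=S_m$ and $G(q_i)=g_i$ for $i\le m$.*

*(b) If the game never ends and $S_m\to S_\infty$ in the Hausdorff metric, then some $G$ satisfying $(A_1)$ has $\mathrm{Sol}(G,C)=S_\infty$ and $G(q_i)=g_i$ for all $i$.*

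*In both cases $G$ is the gradient of a convex function.*

*Proof.* For a finite convex function $f$, the mapping $G_f=I-\mathrm{prox}_f$ is the gradient of the Moreau envelope of $f$. It is monotone and $1$-Lipschitz [3]. If $\operatorname{argmin}f$ is a nonempty subset of $C$, it equals $\mathrm{Sol}(G_f,C)$.

Start with $f_0=0$ and $b_0=1$. Suppose that $f_{m-1}<b_{m-1}$ on $S_{m-1}+r_{m-1}B$, and that points $\pi_i$, $i<m$, have been defined. Choose $\eta_m$ with $\max_{S_m}f_{m-1}<\eta_m<b_{m-1}$. Then choose $c_m\in(0,1]$ with
$$\eta_m+c_m\mathrm{dist}^2(\pi_i,S_m)\le b_{m-1}\quad\forall i<m.\tag{4.2}$$
Put
$$f_m=\max\{f_{m-1},\ \eta_m+c_m\mathrm{dist}^2(\cdot,S_m)\},\qquad\pi_m=\mathrm{prox}_{f_m}(q_m),\qquad g_m=q_m-\pi_m.$$
Then $\min f_m=\eta_m$, $\operatorname{argmin}f_m=S_m$, and $f_m$ has gradient $0$ at the points of $S_m$. Since $g_m\in\partial f_m(\pi_m)$, the relation $q_m\notin S_m$ implies $\pi_m\notin S_m$. So we can choose $b_m$ with
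$$\eta_m<b_m\le\min\{b_{m-1},\ \eta_m+4^{-m}c_m\},$$
and with $b_m<f_m(\pi_m)$ if $q_m\notin S_m$. Finally choose $r_m>0$ with $f_m<b_m$ on $S_m+r_mB$.

Let $i\le m$. If $g_i=0$, then $q_i\in S_m$ and $G_{f_m}(q_i)=0$. If $g_i\ne0$, then $f_m\ge f_i$, with equality at $\pi_i$ by (4.2). Hence $\mathrm{prox}_{f_m}(q_i)=\pi_i$. This proves (a).

For (b), let $f=\sup_mf_m$, which is finite and convex, and let $\eta=\lim\eta_m$. Then $f\ge\eta$. For $m\ge i$ we have $f_i\le\eta$ on $S_m$, so $f=\eta$ on $S_\infty$. Conversely, if $f(x)=\eta$, then $\eta\le b_m$ gives $\mathrm{dist}(x,S_m)\le2^{-m}$ for all $m$. Thus $\operatorname{argmin}f=S_\infty$, and $G_f(q_i)=g_i$ follows as in (a). $\square$

**Definition 4.2.** Let $\Pi$ be a hyperplane through the origin. A *strategy of length $N$* for $F$ starts from a nonempty compact convex set $U_0\subset\Pi\cap\operatorname{int}B$. For $i=1,\dots,N$ it receives an anchor $u_i\in\Pi$, and then chooses a point $x_i$ and a nonempty compact convex set $U_i$. With
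$$p_i=Pr_{\mathrm{conv}\{x_1,\dots,x_i\}}(u_i),\qquad n_i=u_i-p_i,$$
these must satisfy:

- $(S_1)$ $x_i\in U_{i-1}$ and $U_i\subset U_{i-1}$;
- $(S_2)$ $\langle n_i,z-p_i\rangle\le0$ for all $z\in U_i$;
- $(S_3)$ $\langle F(z),x_i-z\rangle\ge0$ for all $z\in U_i$.

The strategy has *radius* $\varepsilon$ if $\operatorname{diam}U_N\ge2\varepsilon$ for all choices of anchors. It is *separating* if, for every $i$, the inequality $(S_2)$ is strict whenever $n_i\ne0$, and $U_i\cap\mathrm{aff}\{x_1,\dots,x_i\}=\emptyset$.

Every point of $U_i$ can still be the solution after $i$ projections.

**Lemma 4.3.** *If $F$ has a strategy of length $N$ and radius $\varepsilon$, then $\mathcal E_N^+(F,C)\ge\varepsilon$. If the strategy is separating, then $\mathcal E_N(F,C)\ge\varepsilon$.*

*Proof.* Fix an $N$-loop method, a unit normal $\omega$ of $\Pi$, and $\nu>0$ with $U_0+\nu B\subset B$. After $i$ inner loops write
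$$X_i=\mathrm{conv}\{x_1,\dots,x_i\},\qquad K_i=\mathrm{conv}(X_i\cup U_i).$$
The sets $K_i$ decrease. Our current solution set is $Q(K_i)$, where $Q$ is an affine isometry of $\mathcal H$, initially the identity.

Each action of the method is one round of Lemma 4.1, in which we present the updated current set. For an evaluation at $q$, we first change $Q$ slightly, then present $q$ and pass on the referee's reply. For the $i$th inner loop, with anchor $u^i$, we write $Q^{-1}u^i=u_i+\sigma\omega$ with $u_i\in\Pi$. We give $u_i$ to the strategy and answer $h^i=Qp_i$. In such a round the point presented is any point outside $B$.

The change of $Q$ in round $m$ will move the image of each point of $B$ by at most $\min\{r_{m-1},2^{-m}\nu\}$. We choose the changes so that (4.1) holds, and so that all answers $h^j$ stay valid for every set $Q(K)$ with $K$ compact convex and $X_i\subset K\subset K_i$.

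*Positive tolerances.* Here $Q$ is a translation by $t\omega$. Before an evaluation at $q$, change $t$ so that $t\ne\langle q,\omega\rangle$. Then the referee never replies $0$. In round $m$ we also keep the change below $2^{-m}$ times every tolerance used so far. By $(P_1)$ and $(S_2)$ we have $Pr_{K+t\omega}(u^j)=p_j+t\omega$ for $j\le i$, so the answers stay valid.

*Zero tolerance, separating strategy.* For $j\le i$ we maintain $h^j=Qp_j$ and
$$\langle u^j-h^j,Qz-h^j\rangle\le0\quad\forall z\in K_i,\qquad\text{strictly on }U_i\text{ unless }u^j=h^j.\tag{4.3}$$
By $(P_1)$ this makes the answers exact.

There is an affine function $\ell$ on $\Pi$, with unit gradient $a$, that vanishes on $X_i$ and is positive on $U_i$. Let $R_\tau$ be the rotation of $\mathcal H$ about $\{z\in\Pi:\ell(z)=0\}$ with
$$R_\tau z=z+\ell(z)\big((\cos\tau-1)a+(\sin\tau)\omega\big)\quad\forall z\in\Pi.$$
It fixes $X_i$ pointwise. Since $U_i$ is compact, replacing $Q$ by $QR_\tau$ preserves (4.3) for small $\tau$. The sets $R_\tau(K_i\setminus X_i)$, $|\tau|<\pi$, are pairwise disjoint. So before an evaluation at $q$ we can choose an arbitrarily small $\tau$ with $q\notin QR_\tau(K_i\setminus X_i)$. The referee then replies $0$ only at points of $Q(X_i)$, and these belong to all later sets.

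At the $i$th inner loop the old inequalities persist by $(S_1)$. The new one follows from the strict form of $(S_2)$, unless $n_i=0$ and $\sigma\ne0$. In that case we also apply a small rotation, formed from the new $X_i$ and $U_i$, with $\sigma\tau<0$. The left side of (4.3) for $j=i$ becomes $\sigma\ell(z)\sin\tau$, as required.

*Conclusion.* By Lemma 4.1(a), each finite part of this run occurs for some admissible $G$. So there are at most $N$ inner loops. Suppose the run is infinite. Then $i$ is eventually constant and the isometries converge to some $Q_\infty$. All answers are valid for $Q_\infty(K_i)$, so Lemma 4.1(b) gives an admissible $G$ on which the method never stops. This is impossible.

Thus the method stops after $i\le N$ inner loops, and $\operatorname{diam}U_i\ge2\varepsilon$. Take any $z\in U_i$, put $K=\mathrm{conv}(X_i\cup\{z\})$, and present $Q(K)$ in one more round. This gives an admissible $G$ with solution set $Q(K)$, on which the method has the same run. By $(S_3)$, $z$ solves $VI(F,K)$. Let $Qz'$ solve $VI(F,Q(K))$. Adding the inequalities
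$$\langle F(z),z'-z\rangle\ge0,\qquad\langle F(Qz'),Qz-Qz'\rangle\ge0$$
gives $\beta\|z-z'\|^2=O(\nu)$, with a constant depending only on $F$. So the error is at least $\varepsilon-O(\sqrt\nu)$. Let $\nu\to0$. $\square$

It remains to construct strategies. The first one determines the exact threshold $d$.

**Lemma 4.4.** *Let $d\ge3$, and let $F$ be an affine mapping satisfying $(A_2)$ whose linear part $A$ is not a multiple of $I$. There is $c\in(0,1)$ such that, for every $N$, $F$ has a strategy of length $N$ and radius $c^{4^N}$. For $N\le d-1$ the strategy is separating.*

*Proof.* Choose a vector $a$ with $Aa\notin\mathbb Ra$ and a hyperplane $\Pi$ containing $0$, $a$ and $Aa$. Then $F_\Pi=Pr_\Pi\circ F|_\Pi$ is an affine bijection of $\Pi$ whose linear part is not a multiple of $I$. All balls below lie in $\Pi$, and the constants $c_j>0$ depend only on $F$ and $\Pi$.

For a unit vector $(\sigma,v)\in\mathbb R\times\Pi$, consider the exterior product
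$$\Phi(x)=(v-\sigma x)\wedge F_\Pi(x).$$
This polynomial mapping has degree at most $2$ and is not zero. Indeed, if $\sigma\ne0$ its quadratic part is nonzero at $a$, and if $\sigma=0$ we use that $F_\Pi$ is onto. By compactness, the maximum of $\|\Phi\|$ on the unit ball is bounded below uniformly in $(\sigma,v)$. By scaling and the equivalence of norms on polynomials of degree at most $2$, its maximum on any sub-ball of radius $r/2$ is at least $2c_1r^2$. We may assume $c_1\le\beta/2$.

Let $U_0$ be the ball of radius $1/2$ about $0$. Suppose $U_{i-1}$ is a ball of radius $r$, and let $u_i$ be given. Take $(\sigma,v)$ proportional to $(1,u_i)$, and let $x_i$ maximize $\|\Phi\|$ on the concentric ball of radius $r/2$. Since $\|v-\sigma x_i\|\le2$, the component of $F_\Pi(x_i)$ orthogonal to $u_i-x_i$ has length at least $c_1r^2$.

We claim that some unit vector $w\in\Pi$ satisfies
$$\langle n_i,w\rangle\le0,\qquad\langle F(x_i),w\rangle\le-c_1r^2.\tag{4.4}$$
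If $p_i=x_i$, take $w$ opposite to that component. Otherwise $p_i$ lies on a segment $[y,x_i)$ with $y\in\mathrm{conv}\{x_1,\dots,x_{i-1}\}$, and we take $w=(x_i-y)/\|x_i-y\|$. Then $\langle n_i,w\rangle\le0$ by $(P_1)$. The point $x'=x_i+rw/2$ lies in $U_{i-1}$, so the earlier instances of $(S_3)$ give $\langle F(x'),w\rangle\le0$. Strong monotonicity now gives $\langle F(x_i),w\rangle\le-\beta r/2$. This proves (4.4).

Let $M=\max_B\|F\|$, $t=c_2r^2$ and $s=c_3r^4$, where
$$c_2=\min\{1/4,\ c_1/(8L)\},\qquad c_3=\min\{c_2/2,\ c_1c_2/(4M)\}.$$
Let $V$ be the ball of radius $s$ about $x_i+tw-sn_i/\|n_i\|$, the last term being omitted if $n_i=0$. Each $z\in V$ has the form $x_i+tw+\delta$ with $\|\delta\|\le2s\le t$ and $\langle n_i,\delta\rangle\le0$. Hence $V\subset U_{i-1}$, $(S_2)$ holds on $V$, and
$$\langle F(z),x_i-z\rangle\ge c_1r^2t-2Ms-4Lt^2\ge0.$$

Let $U_i$ be a ball of radius $s/3$ in the interior of $V$. Then $(S_2)$ is strict if $n_i\ne0$. If $i\le d-1$, the points $x_1,\dots,x_i$ lie in an affine hyperplane of $\Pi$, and we place $U_i$ so that it misses this hyperplane. The radii satisfy $r_i=(c_3/3)r_{i-1}^4$, which gives the bound. $\square$

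The other two strategies use the following choice of direction.

**Lemma 4.5.** *Let $X$ and $Y\ne\emptyset$ be compact convex sets, $W\ne\{0\}$ a subspace, $s>0$ and $u\in\mathcal H$. There are a unit vector $e\in W$ and a point $x\in Y+se$ such that $p=Pr_{\mathrm{conv}(X\cup\{x\})}(u)$ and $n=u-p$ satisfy*
$$\langle n,z-p\rangle\le0\quad\forall z\in Y+se,\qquad Pr_W(n)\in\mathbb Re.$$

*Proof.* Put $K_e=\mathrm{conv}(X\cup(Y+se))$. Choose a unit vector $e\in W$ minimizing $\mathrm{dist}(u,K_e)$, and let $p=Pr_{K_e}(u)$.

If $p\in X$, then $p=Pr_{K_{e'}}(u)$ for every unit $e'\in W$. We choose $e$ anew with $Pr_W(n)\in\mathbb Re$, and take any $x\in Y+se$.

Otherwise $p$ is a convex combination of points of $X$ and of one point $x\in Y+se$, which has weight $t>0$. Then $p+ts(e'-e)\in K_{e'}$, so $\|n-ts(e'-e)\|\ge\|n\|$ for all unit $e'\in W$. Differentiating at $e'=e$ gives $Pr_W(n)\in\mathbb Re$.

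In both cases $p\in\mathrm{conv}(X\cup\{x\})\subset K_e$, and $(P_1)$ completes the proof. $\square$

From now on fix $\Pi$ and a subspace $\Pi_0\subset\Pi$ of dimension $2m$, where $m=\lfloor(d-1)/2\rfloor$. Let $J$ be a skew-symmetric linear mapping with $J^2=-I$ on $\Pi_0$ and $J=0$ on $\Pi_0^\perp$. Lemma 4.5 is always applied with $X$ the convex hull of all points chosen earlier by the strategy.

**Lemma 4.6.** *Let $k>1$, $F=I+\sqrt{k^2-1}\,J$ and $0<q<\rho(k)$. Put $\mu=\rho(k)^2-q^2$, and let $0<\theta\le\mu/(10k^2)$ and $0<r_0<1/(1+\theta)$.*

*(a) If $m\ge2$, then for every $N$ there is a strategy of length $N$ and radius $r_0q^N(\theta/2)^{N/(m-1)}$.*

*(b) If $N<m$ and $\theta$ is small enough in terms of $k,q,r_0,N$, there is a separating strategy of length $N$ and radius $r_0q^N$.*

*Proof.* Write $\rho=\rho(k)$. A *state* consists of a point $y\in\Pi_0$, a number $r>0$ and a $J$-invariant subspace $W\subset\Pi_0$ orthogonal to $F(y)$. Its set is
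$$U=y+r(B\cap W)+D,\qquad D=\{\delta\in\Pi:\|\delta\|\le\theta r,\ |\langle F(y),\delta\rangle|\le\mu r^2/4\}.$$
The initial state is $(0,r_0,\Pi_0)$.

Given a state with $W\ne\{0\}$ and an anchor, apply Lemma 4.5 with $Y=y+D$ and $s=r/\sqrt k$. It gives $e$ and the new point $x=\hat x+\delta$, where $\hat x=y+se$ and $\delta\in D$. The next state is
$$y'=\hat x-\rho sJe,\qquad r'=qr,\qquad W'=W\cap\{e,Je\}^\perp.$$
Clearly $F(y')\perp W'$. Denote its sets by $U'$ and $D'$.

We have $\|y'-y\|^2=(1+\rho^2)s^2=(1-\rho^2)r^2$, so $y'+r'(B\cap W')\subset y+r(B\cap W)$. Since $1-q^2>1/k$, each $\delta'\in D'$ satisfies
$$|\langle F(y),\delta'\rangle|\le\mu q^2r^2/4+k\theta r^2<\mu r^2/4.$$
So $D'$ lies in the interior of $D$ relative to $\Pi$. This proves $(S_1)$. The vector $n$ of Lemma 4.5 is orthogonal to $Je$ and $W'$. Hence $(S_2)$ holds, strictly if $n\ne0$.

Let $\hat z=y'+w$ with $w\in r'(B\cap W')$. Since $\rho\sqrt{k^2-1}=k-1$,
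$$\langle F(\hat z),\hat x-\hat z\rangle=\langle F(\hat x),\hat x-\hat z\rangle-\|\hat x-\hat z\|^2=(k-1-\rho^2)s^2-\|w\|^2\ge\mu r^2.$$
For $z=\hat z+\delta'$ with $\delta'\in D'$, we have $\|\hat x-\hat z\|\le r$ and $\|z-y\|\le2r$. Therefore
$$\begin{aligned}\langle F(z),x-z\rangle&=\langle F(\hat z),\hat x-\hat z\rangle+\langle F(\delta'),\hat x-\hat z\rangle+\langle F(y),\delta-\delta'\rangle+\langle F(z-y),\delta-\delta'\rangle\\&\ge(\mu-k\theta-\mu/2-4k\theta)r^2\ge0.\end{aligned}$$
This is $(S_3)$.

(a) Whenever a step produces a state $(y,r,\{0\})$, replace it by
$$\big(y,\ \theta r/2,\ \Pi_0\cap\{F(y),JF(y)\}^\perp\big).$$
The new set lies in the old set $y+D$, and the new subspace allows at least $m-1$ steps. So there are at most $N/(m-1)$ replacements. A state with $W\ne\{0\}$ has $\operatorname{diam}U\ge2r$, and (a) follows.

(b) No replacement occurs, and we need only show that $U_i$ misses the span of $x_1,\dots,x_i$. Let $e_j,s_j,\hat x_j$ be the data of step $j$. The vectors $e_1,Je_1,e_2,Je_2,\dots$ are orthonormal. Also $\langle\hat x_j,e_l\rangle$ equals $s_l$ for $l\le j$ and $0$ for $l>j$. So $\|\sum t_j\hat x_j\|\ge a\sum|t_j|$ for some $a>0$ independent of $\theta$ and of the anchors.

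Suppose $\theta\le a/2$ and $z=\sum_{j\le i}t_jx_j\in U_i$. Since $\|z\|\le1$ and $\|x_j-\hat x_j\|\le\theta$, we get $\sum|t_j|\le2/a$. As $\hat x_j\perp Je_i$ for $j\le i$, this gives $|\langle z,Je_i\rangle|\le2\theta/a$. But $\langle z,Je_i\rangle\le-\rho s_i+\theta$ on $U_i$. For small $\theta$ this is a contradiction. $\square$

The replacements in (a) cost a factor $\log d$ in the number of inner loops when $\kappa$ is comparable to $d$. To remove this factor we release old directions gradually, and freeze only the constraints that are close to being violated. Freezing of this kind is borrowed from discrepancy theory [4, 11].

**Lemma 4.7.** *Let $T\ge1$, and let $w_0,\dots,w_T\in\Pi_0$ satisfy $\|w_i\|\le T$ and $\|w_i-w_{i-1}\|\le1$. For each integer $l\ge1$ there is a subspace of $\Pi_0$ of codimension at most $2T/l$ on which*
$$\sum_{i=0}^T\langle w_i,z\rangle^2\le2l^3\|z\|^2.$$

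*Proof.* Let $V$ be the span of $w_l,w_{2l},\dots$, with $V=\{0\}$ if $l>T$. Then $\dim V\le T/l$, and each $w_i$ is within distance $l$ of $V$. On $V^\perp$ the quadratic form has trace at most $2Tl^2$. So at most $T/l$ of its eigenvalues exceed $2l^3$. $\square$

**Lemma 4.8.** *Let $T\ge1$ be an integer with $2m\ge16T$, and let $F=J+I/(72T)$. For every $N$ there is a strategy of length $N$ and radius $\frac13\,10^{-4\lceil N/T\rceil}$.*

*Proof.* We work in $\Pi_0$ and replace each anchor by its projection onto $\Pi_0$. This changes neither $p_i$ nor $(S_2)$. Note that $\|F\|\le2$.

The strategy runs in epochs of $T$ steps. An epoch has a center $c$, a scale $s$ and a finite family $\mathcal A$ of vectors. It takes place inside $c+Z$, where
$$Z=\{z:\|z\|\le3\sqrt T s,\ \ |\langle a,z\rangle|\le1\ \ \forall a\in\mathcal A\}.$$
Initially $c=0$, $s=1/(4\sqrt T)$ and $\mathcal A=\emptyset$. We show at the end that in every epoch there is a subspace $M\perp F(c)$, of codimension at most $4T+1$, with
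$$\sum_{a\in\mathcal A}\langle a,z\rangle^2\le\frac{\|z\|^2}{64s^2}\quad\forall z\in M.\tag{4.5}$$

*The points of an epoch.* Number the steps of the epoch $j=1,\dots,T$, and define the auxiliary points $x_0=y_0=c$. Step $j$ chooses a $J$-invariant plane $W_j\subset M$, a unit vector $e_j\in W_j$ and a vector $\delta_j$, and sets
$$x_j=y_{j-1}+se_j+\delta_j,\qquad y_j=y_{j-1}+se_j-sJe_j.$$
The planes will be mutually orthogonal. Hence $y_{j-1}-c\in M$ and $\|y_{j-1}-c\|^2\le2Ts^2$.

Call $a\in\mathcal A$ *frozen* at step $j$ if $|\langle a,y_{j-1}-c\rangle|>1/4$. By (4.5), at most $T/2$ vectors are frozen. Choose $W_j\subset M$ orthogonal to the frozen vectors and to $e_i,n_i,\delta_i$ for $1\le i<j$. Together with membership in $M$, these are fewer than $8T$ linear conditions. Imposing them on both $e$ and $Je$ leaves a nonzero $J$-invariant subspace, so $W_j$ exists. By $J$-invariance, $W_j$ is also orthogonal to $W_i$ and $F(x_i)$ for $1\le i<j$, and to $F(y_{j-1})$.

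Put
$$P_j=\{\delta:\ |\langle a,\delta\rangle|\le\tfrac12\ \ \forall a\in\mathcal A,\quad|\langle F(x_i),\delta\rangle|\le\tfrac{s^2}{16}\ \text{ for }0\le i<j\},\qquad D_j=P_j\cap\tfrac s{16}B.$$
Apply Lemma 4.5 with $Y=y_{j-1}+D_j$ and $W=W_j$. This gives $e_j$ and $\delta_j\in D_j$. Since $n_j\perp Je_j$, we have
$$\langle n_j,y_j+\delta-p_j\rangle\le0\tag{4.6}$$
for all $\delta\in D_j$.

Let $\delta^*$ maximize $\langle n_j,\cdot\rangle$ on $D_j$, and put $v_j=16\delta^*/s$, so that $\|v_j\|\le1$. The optimality condition says that $n_j-t\delta^*$ is normal to $P_j$ at $\delta^*$ for some $t\ge0$, where $t=0$ unless $\|v_j\|=1$. Hence $\langle n_j,\delta-\delta^*\rangle\le0$ for every $\delta\in P_j$ with $\langle v_j,\delta\rangle\le s/16$. So (4.6) holds for all such $\delta$.

*The sets of an epoch.* For $0\le j\le T$ put $U_j=Y_j+\Delta_j$, where
$$\begin{aligned}Y_j&=\{y:\|y-c\|\le2\sqrt Ts,\ \ |\langle a,y-c\rangle|\le\tfrac12\ \forall a\in\mathcal A,\ \ y-y_i\perp n_i,F(x_i)\text{ for }1\le i\le j\},\\ \Delta_j&=\{\delta\in P_{j+1}:\|\delta\|\le\sqrt Ts,\ \ |\langle v_i,\delta\rangle|\le\tfrac s{16}\text{ for }1\le i\le j\}.\end{aligned}$$
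These sets decrease with $j$, and $U_0\subset c+Z$.

Passing from $y_{j-1}$ to $y_{j-1}+se_j$ or to $y_j$ does not change $\langle a,\cdot\rangle$ if $a$ is frozen. Otherwise it changes it by at most $\sqrt2/8<1/4$, by (4.5). By induction, $y_{j-1}+se_j\in Y_{j-1}$ and $y_j\in Y_j$. Since $D_j\subset\Delta_{j-1}$, we obtain $(S_1)$. The extended form of (4.6) gives $(S_2)$.

For $(S_3)$, let $z=y+\delta$ with $y\in Y_j$ and $\delta\in\Delta_j$. Then
$$x_j-z=sJe_j+\delta_j-\delta-(y-y_j),$$
and the last term is orthogonal to $F(x_j)$. Using $F(y_{j-1})\perp W_j$ and $\|x_j-x_{j-1}\|\le2s$, we find
$$\langle F(x_j),sJe_j\rangle\ge s^2-\tfrac2{16}s^2,\qquad|\langle F(x_j),\delta\rangle|\le\tfrac1{16}s^2,$$
$$|\langle F(x_j),\delta_j\rangle|\le|\langle F(x_{j-1}),\delta_j\rangle|+4s\|\delta_j\|\le\tfrac5{16}s^2.$$
Both $x_j$ and $z$ lie in $c+Z$, so $\|x_j-z\|^2\le36Ts^2$. Therefore
$$\langle F(z),x_j-z\rangle=\langle F(x_j),x_j-z\rangle-\frac{\|x_j-z\|^2}{72T}\ge\frac{s^2}2-\frac{s^2}2=0.$$

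*The next epoch.* Put $c'=y_T$, $s'=10^{-4}s$ and
$$\mathcal A'=\{2a:a\in\mathcal A\}\cup\{16F(x_i)/s^2:0\le i\le T\}\cup\{16v_i/s:1\le i\le T\}.$$
Then $Z'\subset\Delta_T$, so $c'+Z'\subset U_T$ and the strategy continues.

*Proof of (4.5).* Consider the epoch that began $\alpha\ge1$ epochs before the current one. It has scale $s_\alpha=10^{4\alpha}s$, and we denote its data by $x_i,v_i$. Its points $x_i$ and the current center $c$ lie in one ball of radius $3\sqrt Ts_\alpha$. So Lemma 4.7 applies to both of the families
$$w_i=\frac{F(x_i-c)}{12s_\alpha},\qquad w_i'=\frac{v_i}2\quad(w_0'=0).$$
On $F(c)^\perp$, the members of $\mathcal A$ that come from this epoch act as $12w_i$ and $2w_i'$, multiplied by $2^{\alpha+3}/s_\alpha$. Take $l=2^\alpha$. After at most $4T/2^\alpha$ further linear conditions, their contribution to the sum in (4.5) is at most
$$\frac{4^{\alpha+3}}{s_\alpha^2}\cdot148\cdot2\cdot8^\alpha\|z\|^2=18944\,\Big(\frac{32}{10^8}\Big)^{\alpha}\frac{\|z\|^2}{s^2}.$$
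Summing over $\alpha\ge1$ gives (4.5), with total codimension at most $4T+1$.

*The radius.* Continue the play beyond step $N$ with arbitrary anchors. The set reached after $N$ steps contains the set $c+Z$ of epoch number $\lceil N/T\rceil$, the first epoch having number $0$. This $Z$ is symmetric and contains $y_T-c$, whose length is $\sqrt{2T}s=\frac{\sqrt2}4\,10^{-4\lceil N/T\rceil}$. $\square$

**Theorem 4.9.** *Let $B\subset C\subset\mathbb R^d$. The following bounds hold for deterministic methods, even if $G$ is known to be the gradient of a convex function.*

*(i) If $d\ge2$, then $\mathcal E_0(F,C)=1$ for every $F$ satisfying $(A_2)$.*

*(ii) Let $d\ge3$, and let $F$ be an affine mapping satisfying $(A_2)$ whose linear part is not a multiple of $I$. There is $c=c(F)>0$ such that $\mathcal E_N(F,C)\ge c^{4^N}$ for $N\le d-1$, and $\mathcal E_N^+(F,C)\ge c^{4^N}$ for all $N$.*

*(iii) For each $\kappa>1$ there is a linear $F$ satisfying $(A_2)$ such that $\mathcal E_N(F,C)\ge\rho^N$ whenever $2N+3\le d$.*

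*(iv) For $d\ge5$ and $\kappa\ge2$ there are linear $F_1,F_2$ satisfying $(A_2)$ such that, for all $N$,*
$$\mathcal E_N^+(F_1,C)\ge\tfrac12\big(\rho\,d^{-40/d}\big)^N,\qquad\mathcal E_N^+(F_2,C)\ge c_0\exp\Big(-\frac{c_1N}{\min\{d,\kappa\}}\Big),$$
*where $c_0,c_1>0$ are absolute constants.*

*Proof.* In each case we apply Lemma 4.3, whose proof uses only gradients $G$. For (i), take $N=0$ and let $U_0$ be a ball in $\Pi$ of radius close to $1$. Part (ii) follows from Lemma 4.4. For (iii), use Lemma 4.6(b) with $k=\kappa$, and let $q\uparrow\rho$ and $r_0\uparrow1$.

For $F_1$, use Lemma 4.6(a) with
$$k=\min\{d,\kappa\},\quad q=(1-1/d)\rho(k),\quad\theta=\mu/(10k^2),\quad r_0=1/2.$$
Then $\mu\ge1/(3d)$, so $\theta/2\ge1/(60d^3)\ge d^{-6}$. Also $m-1\ge d/6$. Since $\rho(d)\ge1-1/d$, we have $q\ge(1-1/d)^2\rho\ge d^{-2/d}\rho$. These estimates give the first bound in (iv).

If $\min\{d,\kappa\}<73$, take $F_2=F_1$, because the first bound is at least $\frac12e^{-16N}$. Otherwise use Lemma 4.8 with $T=\lfloor\min\{d,\kappa\}/73\rfloor$. Here $2m\ge d-2\ge16T$, and the mapping has condition number at most $72T+1\le\kappa$. $\square$

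Let $N(\varepsilon)$ be the least $N$ such that $\mathcal E_N(F,C)\le\varepsilon$ for all $C\subset\mathbb R^d$ and all $F$ satisfying $(A_2)$ with the given $\kappa$. Define $N^+(\varepsilon)$ in the same way from $\mathcal E_N^+$.

**Corollary 4.10.** *(a) Let $\kappa>1$, and let $\varepsilon$ be small enough in terms of $d$ and $\kappa$. Then $N(\varepsilon)=0$ for $d=1$, $N(\varepsilon)=1$ for $d=2$, and $N(\varepsilon)=d$ for $d\ge3$.*

*(b) There is an absolute constant $c>0$ such that, for $d\ge5$, $\kappa\ge2$ and $0<\varepsilon\le c/\kappa$,*
$$N(\varepsilon)\asymp\min\{d,\ \kappa\log(1/\varepsilon)\},\qquad N^+(\varepsilon)\asymp\min\{d,\kappa\}\,\log(1/\varepsilon),$$
*with absolute implied constants.*

*Proof.* Part (a) follows from Theorem 3.2, Proposition 3.4 and Theorem 4.9(i), (ii). For (b), note that $\log(1/\rho)\asymp1/\kappa$. In the stated range, $\log(30\kappa^2/\varepsilon)$ and $\log(c_0/\varepsilon)$ are both comparable to $\log(1/\varepsilon)$. The upper bounds now follow from Theorem 3.2 and Proposition 3.3, and the lower bounds from Theorem 4.9(iii), (iv). $\square$

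**Remark 4.11.** Let $\mathcal H$ be an infinite-dimensional Hilbert space, as allowed in [1], and let $C=\mathcal H$. Embed $\mathbb R^{2N+3}$ in $\mathcal H$, and extend the mappings $F$ and $G$ of Theorem 4.9(iii) by the identity on the orthogonal complement. The solution sets are unchanged, and a method in $\mathcal H$ yields one in $\mathbb R^{2N+3}$ with no larger error. The first bound of Proposition 3.3 does not use the dimension. So the worst-case error lies between $\rho^N$ and $\sqrt2\rho^N$ for both kinds of inner loop. For $\kappa\ge2$, the count $\kappa^2\log(1/\varepsilon)$ obtained from [1] can thus be lowered to order $\kappa\log(1/\varepsilon)$, and no deterministic method does better.

**Remark 4.12.** For $d=3,4$ and fixed $\kappa>1$, our results only place $N^+(\varepsilon)$ between the orders $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. Randomized methods are not treated.
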